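# Approximating the Least Damping That Makes a Synchronous Machine Network Nonlinear Negative Imaginary Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit damping conditions are known to make one synchronous machine with stator dynamics passive and nonlinear negative imaginary (NNI). We determine how accurate such conditions can be for $n$ constant-field machines coupled through resistors, inductors and ideal transformers. We consider the global NNI property from shaft torques to rotor angles, for networks without transfer conductances whose steady currents are in phase with the aligned machine EMFs. The least damping that gives this property can be approximated in polynomial space. However, approximating it within a factor $2^{n^c}$ is PSPACE-hard for every fixed $c$, even when the swing model and the linearized model need no damping at all. If every modal $X/R$ ratio is at least $\sqrt3$, any damping above twice the small-signal threshold suffices, and the factor two is sharp. Approximation within some constant factor remains NP-hard in that class.

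## 1. Introduction

Stability analysis of low-inertia power systems increasingly uses models that retain the fast electrical transients. Dissipativity suits such models, because one storage function covers every passive controller attached to a port. Sufficient conditions of this kind were given by Caliskan and Tabuada (2014), Monshizadeh et al. (2019) and Jiang (2026). The related problem of global stability of one machine was treated by Barabanov et al. (2017) and Natarajan and Weiss (2018).

Khodabakhshloo, Ratnam and Petersen (2026a) recently obtained shifted passivity and an NNI property for one machine under the condition
$$(i_d^s)^2+(i_q^s)^2\le 4D(R_s+R_l)/L^2 .$$
Their subsequent paper (2026b) replaces this passivity condition by a Riccati test under a speed bound, and names multi-machine networks as a next step. One obstruction in networks is known: transmission losses destroy passivity of the linearized phasor model (Ishizaki et al., 2023). We ask whether, once transfer conductances are excluded, some tractable condition can come close to the damping that is really needed. Hardness results are available for general polynomial, trigonometric and circuit-defined vector fields (Ahmadi et al., 2013; Papadimitriou and Vishnoi, 2016). Those reductions design the nonlinearity. Here it is fixed by the machine, and only a linear passive network can be chosen. We know of no earlier complexity bound for this problem.

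We study the least damping $D^\star$ that makes the network globally NNI, with any continuously differentiable storage function. The port is the mechanical one, at which Khodabakhshloo et al. (2026a) attach their droop controller; their own NNI statement uses an electrical torque as the input. All our results concern RL networks with ideal transformers, without transfer conductances, at the operating point of Assumption 1. First, we show that $D^\star$ is PSPACE-hard to approximate even within an exponential factor, and we give a matching polynomial-space algorithm. Second, when all modal $X/R$ ratios are at least $\sqrt3$, a linear test determines $D^\star$ within a sharp factor of two, while a sufficiently accurate constant-factor approximation is NP-hard.

The main idea is that a resistive network can make the rotor phasors behave as the bars of a planar linkage. Energy can then be extracted at the shafts if one bar, the crank, can turn fully. PSPACE-hardness of linkage motion is due to Hopcroft et al. (1984). We need a different construction, because a network constrains only velocities, so every placement of the pivots must be considered.

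Section 2 collects definitions and the complexity results that we use. Section 3 derives the network model, Section 4 proves the results, and Section 5 lists what remains open.

## 2. Preliminaries

For complex vectors, $\langle a,b\rangle=\operatorname{Re}(a^*b)$. We write $|\cdot|$ for the Euclidean and induced matrix norms, $\|\cdot\|$ for the $L^2$ norm, and $\mathbb T$ for the unit circle. The unitary Fourier transform of $f$ is $\hat f(\nu)$.

**Definition 1** (Ghallab et al., 2025). A system with input $u$ and output $y$ is *NNI* if there is a nonnegative $C^1$ function $V$ on its state space such that $\dot V\le u^\top\dot y$ along every trajectory.

This extends the linear negative imaginary (NI) property (Petersen and Lanzon, 2010).

Numerical inputs are rationals written in binary. We use three published results.

**Fact 1** (Cardinal et al., 2020, Theorem 2.2 of the arXiv version). Given triples of variables, called clauses, say that $s\in\{\pm1\}^m$ is *satisfying* if no clause has three equal values. It is PSPACE-complete to decide whether two given satisfying assignments are *connected*, that is, joined by single-variable flips through satisfying assignments.

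**Fact 2** (Feige, 1998). There is $\theta>0$ with the following property. For 3-CNF formulas in which each variable occurs in five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\theta$ of the clauses.

**Fact 3** (Savitch, 1970). Nondeterministic polynomial space equals PSPACE.

## 3. Model of Synchronous Machines Connected to an RL Network

Each machine is modeled as in Khodabakhshloo et al. (2026a). It has a cylindrical rotor, constant field current and balanced sinusoidal windings, and it has no dampers or saturation. The flux constant and the synchronous speed are normalized to one.

In the synchronous frame, let $\delta\in\mathbb R^n$ be the rotor angles, $\sigma$ the speed deviations and $i\in\mathbb C^n$ the stator currents. Put $x_k=e^{j\delta_k}$, so that $|\dot x|=|\sigma|$. The model is
$$
\begin{aligned}
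\dot\delta&=\sigma,\qquad y=\delta,\\
J\dot\sigma&=-D\sigma-k_i\delta-(T_e-T_e^s)+u,\qquad T_{e,k}=\langle jx_k,i_k\rangle,\\
L\,\frac{di}{dt}&=-(R+jL)i+\dot x+jx-v .
\end{aligned}\tag{1}
$$
The inertia matrix $J$ is positive and diagonal. The common damping $D\ge0$ includes the proportional droop gain, and $k_i\ge0$ is an optional integral gain. The constant vector $v$ is the Thévenin voltage of the external sinusoidal current sources.

The matrices $R$ and $L$ are real, symmetric and positive definite. Every such pair is realized by stator impedances and a network of resistors, inductors and ideal transformers. We call the eigenvalues $\beta_k>0$ of $R^{-1}L$ the *modal $X/R$ ratios*. Write
$$Y=(R+jL)^{-1}=G-jB,$$
where $G$ and $B$ are real and positive definite.

**Assumption 1.** The matrix $G$ is diagonal. The operating point is $\delta^s=0$, $i^s=jG\mathbf 1$, so that $Yv=B\mathbf 1$ and $T_e^s=G\mathbf 1$.

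This assumption holds throughout. It strengthens the lower bounds, but it is a real restriction on the upper bounds.

Let $\eta=i-jGx-B(x-\mathbf 1)$ be the deviation of the current from its quasi-steady value. Substitution in (1) gives
$$L\dot\eta=-(R+jL)\eta+RY\dot x. \tag{2}$$
Since $T_e^\top\sigma=\langle\dot x,i\rangle$ and $\langle\dot x,jGx\rangle=(T_e^s)^\top\sigma$, we also have
$$u^\top\dot y=\dot E+D|\sigma|^2+\langle\dot x,\eta\rangle, \tag{3}$$
where
$$E=\tfrac12\sigma^\top J\sigma+\tfrac12k_i|\delta|^2+\tfrac12\langle x-\mathbf 1,B(x-\mathbf 1)\rangle .$$

**Remark 1.** The swing model is obtained by setting $\eta=0$. By (3), it is NNI for every $D\ge0$. All the difficulty below therefore comes from the stator and network transients.

A *motion* is an absolutely continuous $\delta:\mathbb R\to\mathbb R^n$ whose derivative is nonzero, square integrable and compactly supported. Its initial angles are arbitrary. As in the exact swing equation of Natarajan and Weiss (2018), we eliminate the currents by solving (2) from rest. Diagonalizing $R$ and $L$ simultaneously and applying Plancherel's theorem gives
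$$\Phi(x):=\int\langle\dot x,\eta\rangle\,dt=\int\hat{\dot x}(\nu)^*N(1+\nu)\,\hat{\dot x}(\nu)\,d\nu, \tag{4}$$
where
$$N(\omega)=\operatorname{Re}\big[(R+j\omega L)^{-1}RY\big]=\sum_k\varphi_{\beta_k}(\omega)G_k,\qquad \varphi_\beta(\omega)=\frac{1-\beta^2\omega}{1+\beta^2\omega^2}.$$
The matrices $G_k$ are real and positive semidefinite, with sum $G$.

Put $d(\beta)=(\sqrt{1+\beta^2}-1)/2$. Direct calculation gives
$$d(\beta)+\varphi_\beta(\omega)=\frac{d(\beta)\beta^2(\omega-\omega_*)^2}{1+\beta^2\omega^2},\qquad \omega_*=\frac1{2d(\beta)}, \tag{5}$$
$$\frac{\varphi_\beta(1+\nu)+\varphi_\beta(1-\nu)}2=\frac{(1+\beta^2)\tau}{\tau^2+4\beta^2},\qquad \tau=1-\beta^2+\beta^2\nu^2. \tag{6}$$

For the linearization of (1), the impedance from $\sigma$ to $u$ has Hermitian part $DI+\frac12[N(1+\nu)+N(1-\nu)]$. The NI frequency inequality therefore holds exactly when $D\ge D_\ell$, where
$$D_\ell=\sup_\nu\lambda_{\max}\Big(-\tfrac12[N(1+\nu)+N(1-\nu)]\Big).$$
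We also put $D_f=\sup_\omega\lambda_{\max}(-N(\omega))$. Both numbers are nonnegative, because $N(\omega)\to0$ as $|\omega|\to\infty$.

All our examples have the following form. Take a positive diagonal matrix $W$, complementary real orthogonal projectors $P,Q$, and numbers $\beta,\varepsilon>0$. Set $\Theta=\beta P+\varepsilon Q$ and
$$R=W^{-1}(I+\Theta^2)^{-1}W^{-1},\qquad L=W^{-1}\Theta(I+\Theta^2)^{-1}W^{-1}. \tag{7}$$
Then $G=W^2$ is diagonal, the modal ratios belong to $\{\beta,\varepsilon\}$, and
$$N=W(\varphi_\beta P+\varphi_\varepsilon Q)W .$$

## 4. Main results

Let $D^\star$ be the infimum of the values $D\ge0$ for which (1) is NNI. We first express it without reference to storage functions. The proof uses the available storage of Willems (1972), followed by smoothing.

**Lemma 1.** *We have*
$$D^\star=\sup_{\text{motions}}\frac{-\Phi(x)}{\|\dot x\|^2}, \tag{8}$$
*and (1) is NNI for every $D>D^\star$. In particular, $D^\star$ does not depend on $J$ or $k_i$, and $D_\ell\le D^\star\le D_f$.*

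*Proof.* Call the supremum $D_0$. By (4), $D_0\le D_f$. For small motions about $\delta=0$, we have $\dot x=j\sigma$ to first order, with $\sigma$ real. Long sinusoidal bursts of vanishing amplitude then give $D_0\ge D_\ell\ge0$.

Let $D<D_0$. Some motion has $D\|\dot x\|^2+\Phi(x)<0$, and by density it can be taken smooth. Append a slow return to the initial angles. This changes $\dot x$ arbitrarily little in $L^2$, so the inequality persists.

Now repeat this closed motion with long pauses. The interactions between repetitions decay exponentially with the pauses, so the accumulated value tends to $-\infty$. The mechanical equation defines a smooth bounded input that produces this trajectory. By (3), $\int u^\top\dot y\,dt$ is unbounded below from a fixed initial state. Hence no nonnegative storage exists.

Let $D>D_0$. Write (2) as $\dot\eta=F\eta+K(\delta)\sigma$, where $F$ is Hurwitz, and put
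$$\Sigma_\kappa=D|\sigma|^2+\langle\dot x,\eta\rangle-\kappa(|\sigma|^2+|\eta|^2).$$
For small $\kappa>0$, we have $\int_0^\infty\Sigma_\kappa\,dt\ge\kappa\|\sigma\|^2$ whenever $\eta(0)=0$. For an initial state $(\delta,\eta)$, define
$$S(\delta,\eta)=\sup_\sigma\Big(-\int_0^\infty\Sigma_\kappa\,dt\Big),$$
where $\sigma\in L^2$ has compact support. The choice $\sigma=0$ shows that $S\ge0$.

Separating the free and forced responses bounds the objective by $-\kappa\|\sigma\|^2+C|\eta|\|\sigma\|+C|\eta|^2$. Thus only inputs with $\|\sigma\|\le C'|\eta|$ matter, and $S=O(|\eta|^2)$. For fixed $\sigma$, the objective is a quadratic form in the initial values of $\eta$ and $x$. Its derivative in $\eta$ is $O(|\eta|+\|\sigma\|)$, and its derivative in $\delta$ is $O((|\eta|+\|\sigma\|)^2)$. Hence $S$ is locally Lipschitz, and almost everywhere
$$|\partial_\eta S|=O(|\eta|),\qquad|\partial_\delta S|=O(|\eta|^2).$$
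At these points, dynamic programming gives
$$\partial_\delta S\,\sigma+\partial_\eta S\,(F\eta+K(\delta)\sigma)\le\Sigma_\kappa\quad\text{for all }\sigma.$$

Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\bar S(\delta,\eta)$ be the average of $S(\delta+\alpha,M\eta)$ over vectors $\alpha$ and real matrices $M$, with a smooth density supported within distance $r$ of $(0,I)$.

The function $\bar S$ is smooth where $\eta\ne0$. Indeed, locally $\eta=M_\eta\eta_0$ with $M_\eta$ smooth and invertible, and a change of variables moves the dependence on $(\delta,\eta)$ into the density. The bounds above show that $\bar S$ is also $C^1$ at $\eta=0$, with zero gradient. They further give
$$\dot{\bar S}\le\Sigma_\kappa+O(r)(|\sigma|^2+|\eta|^2)\le\Sigma_0$$
for small $r$. By (3), $V=E+\bar S$ is a storage function. ∎

We next relate (8) to linkages. For a real matrix $A$ with $n$ columns, each set $\{x\in\mathbb T^n:Ax=\text{constant}\}$ is the configuration space of a planar mechanism. We call $x_1$ its crank.

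**Definition 2.** The matrix $A$ is *$\lambda$-free* if there is a closed path in $\mathbb T^n$, of length at most $\lambda$, on which $Ax$ is constant and $\delta_1$ increases by $2\pi$. It is *$\lambda$-locked* if every path on which $\delta_1$ increases by $2\pi-1/\lambda$ contains two points whose values of $Ax$ differ by at least $1/\lambda$.

**Lemma 2.** *Let $\lambda\ge\max\{2^{10},n,|A|\}$ and $0<\mu\le\lambda^{-5}$. In (7), take*
$$W=\operatorname{diag}(1,\mu,\dots,\mu),\qquad\beta=\mu^3,\qquad\varepsilon=\mu^9,$$
*and let $Q$ project onto the row space of $AW^{-1}$. If $A$ is $\lambda$-free, then $D^\star\ge2\mu^7$. If $A$ is $\lambda$-locked, then $D^\star\le2\mu^8$.*

*Proof.* Put $\xi=Wx$ and $\rho_\beta(\nu)=1/(1+\beta^2\nu^2)$. With $\omega=1+\nu$,
$$\frac{\varphi_\beta(\omega)}{\rho_\beta(\nu)}-(1-\beta^2\nu)=\frac{\beta^4\omega^2-(2+\beta^2)\beta^2\omega}{1+\beta^2\omega^2}\in[-3\beta,3\beta]. \tag{9}$$
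The same holds with $\varepsilon$ in place of $\beta$. Define
$$a_\beta(f)=\int\rho_\beta|\hat{\dot f}|^2d\nu,\qquad b_\beta(f)=\int\beta^2\nu\rho_\beta|\hat{\dot f}|^2d\nu .$$

Let $\mathbb E$ denote the average over an exponentially distributed lag $s$ of mean $\beta$. With $\Delta=\delta_k(t)-\delta_k(t-s)$, we claim that
$$a_\beta(x_k)=\frac1{\beta^2}\,\mathbb E\!\int(1-\cos\Delta)\,dt,\qquad b_\beta(x_k)=\frac1\beta\,\mathbb E\!\int(\Delta-\sin\Delta)\,dt. \tag{10}$$
To see this, let $g(t)=x_k(t)-x_k(t-s)$. Then $\mathbb E|\hat g|^2=2\beta^2\rho_\beta|\hat{\dot x}_k|^2$, while
$$|g|^2=2(1-\cos\Delta),\qquad\operatorname{Im}(\bar g\dot g)=(2\partial_s+\partial_t)(\Delta-\sin\Delta).$$
Apply Plancherel's theorem to both expressions, and integrate by parts in $s$ for the second. This proves (10).

*The free case.* Traverse the closed path $M$ times at constant speed, taking time $\beta^2$ for each loop. Then $\|\dot x\|^2\le M\lambda^2/\beta^2$ and $Q\dot\xi=0$. By (9), $\Phi\le2a_\beta(\xi)-b_\beta(\xi)$.

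Let $\theta_k$ be the change of $\delta_k$ in one loop, so $\theta_1=2\pi$ and $|\theta_k|\le\lambda$. For fixed $s$, the function $\Delta$ has integral $sM\theta_k$ and is supported in an interval of length $M\beta^2+s$. Thus (10) gives
$$a_\beta(x_k)\le2M+2/\beta,\qquad b_\beta(x_k)\ge M(\theta_k-\beta)-1.$$
Consequently,
$$\limsup_{M\to\infty}\Phi/M\le4+\beta-2\pi+n\mu^2(4+\beta+\lambda)<-2 .$$
Lemma 1 yields $D^\star\ge2\beta^2/\lambda^2\ge2\mu^7$.

*The locked case.* For any motion, (9) gives
$$\Phi\ge\tfrac12a_\beta(P\xi)+\tfrac12a_\varepsilon(Q\xi)-b_\beta(\xi)+b_\beta(Q\xi)-b_\varepsilon(Q\xi).$$
We use $\rho_\beta\le\rho_\varepsilon$ and the three bounds
$$\varepsilon^2|\nu|\rho_\varepsilon\le\varepsilon,\qquad\beta^2|\nu|\rho_\beta\le\beta\rho_\varepsilon+\varepsilon,\qquad\beta^2|\nu|\rho_\beta\le\tfrac14\rho_\beta+\beta^2 .$$
The second follows by separating $|\nu|\le1/\varepsilon$ from $|\nu|>1/\varepsilon$. Apply the first two to $Q\xi$, and the third to the coordinates $k\ge2$ of $\xi$. This gives
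$$\Phi\ge\tfrac14a_\beta(x_1)+\tfrac18a_\varepsilon(Q\xi)-b_\beta(x_1)-(\mu^2\beta^2+2\varepsilon)\|\dot x\|^2. \tag{11}$$

It remains to bound $b_\beta(x_1)$. Write $Ax=p+q$, where $\varepsilon\dot p=q$ and $q=0$ before the motion starts. Since $A\dot x=AW^{-1}Q\dot\xi$,
$$\|\dot p\|^2=a_\varepsilon(Ax)\le(\lambda/\mu)^2a_\varepsilon(Q\xi),\qquad\|q\|\,\|\dot q\|\le\varepsilon\lambda^2\|\dot x\|^2. \tag{12}$$
On any subinterval $[t_1,t_2]$ of $[t-s,t]$,
$$|p(t_2)-p(t_1)|^2\le s\int_{t_1}^{t_2}|\dot p|^2,\qquad|q(t_2)-q(t_1)|^2\le4\int_{t_1}^{t_2}|q||\dot q| .$$
For the second inequality, project $q$ onto its chord and use $\int_a^{a+h}|r|\,dr\ge h^2/4$.

Take $k=1$ in the definition of $\Delta$, and distinguish two cases.

- If $\Delta\le2\pi-1/\lambda$, then $\Delta-\sin\Delta\le32\lambda^2(1-\cos\Delta)$. The left side is nonpositive for $\Delta\le0$ and at most $\pi(1-\cos\Delta)$ on $[0,\pi]$. On the remaining interval it is at most $2\pi$, while $1-\cos\Delta\ge2/(\pi\lambda)^2$.
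- Otherwise let $K=\lfloor\Delta/(2\pi-1/\lambda)\rfloor\ge1$. Then $\Delta-\sin\Delta\le4\pi K$, and $[t-s,t]$ contains $K$ nonoverlapping intervals to which the locking property applies.

In both cases,
$$\Delta-\sin\Delta\le32\lambda^2(1-\cos\Delta)+4\pi\lambda^2\int_{t-s}^t\big(2s|\dot p|^2+8|q||\dot q|\big).$$
Integrate in $t$ and average in $s$. By (10) and (12),
$$b_\beta(x_1)\le32\lambda^2\beta\,a_\beta(x_1)+16\pi\lambda^4\mu\,a_\varepsilon(Q\xi)+32\pi\lambda^4\varepsilon\|\dot x\|^2 .$$
The first two coefficients are at most $1/4$ and $1/8$, and $(32\pi\lambda^4+2)\varepsilon\le\mu^8$. Hence (11) gives $\Phi\ge-2\mu^8\|\dot x\|^2$, and Lemma 1 applies. ∎

We now build a linkage whose crank can turn only by solving a reconfiguration problem. The constant value of $Ax$ cannot be prescribed. The construction therefore arranges that a full turn itself forces the intended constraints.

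**Lemma 3.** *From an instance of Fact 1 with assignments $s^1,s^2$, one can construct in polynomial time a rational matrix $A$ with $n\ge10$ columns and $|A|\le2^n$. It is $2^n$-free if the assignments are connected, and $2^n$-locked otherwise.*

*Proof.* By adding unused variables, we may assume that $m$ exceeds any given absolute constant. The coordinates of $x$ are:

- the crank $z=x_1$, and $r,p_+,p_-$;
- $w_k,q_k,q_k'$ for each variable $k$;
- $h_C$ for each clause $C$;
- $f_a,g_a$ for $a=1,2$.

Thus $n>3m$. Put $\ell_a=\frac1m\sum_ks^a_kw_k$. The rows of $A$ are the linear forms
$$
\begin{aligned}
&\text{(R)}\quad 3z\pm4r-5p_\pm, &&\text{(V)}\quad 3w_k-4r-3q_k-2q_k',\\
&\text{(C)}\quad \textstyle\sum_{k\in C}w_k-h_C,\qquad &&\text{(T)}\quad 10z-\ell_a-30g_a-9f_a .
\end{aligned}
$$
There are at most $n$ rows, with entries of modulus at most 30, so $|A|\le2^n$.

*Connected implies free.* Keep $r=jz$ and $w_k=ze^{j\phi_k}$, with $\phi_k\in[0,\pi]$. Turn $z$ once, stopping at the odd multiples of $\pi/4$. On the quarter turns through $\pm1$, keep $w=s^1z$. On those through $\pm j$, keep $w=s^2z$. At each stop, follow a shortest connecting sequence, moving one $\phi_k$ at a time between $0$ and $\pi$.

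Rows (R) can be held at zero because $|3\pm4j|=5$. Rows (V) can be held at zero because $1\le|3w_k-4r|\le5$. When a variable flips, the other two variables in each of its clauses are opposite. Each clause sum therefore always has modulus one, and rows (C) can be held at zero.

Hold rows (T) at $c_1=30$ and $c_2=30j$. This requires
$$21\le|10z-\ell_a-c_a|\le39. \tag{13}$$
If $w=s^az$, then $\ell_a=z$ and (13) holds. At all other times, $z$ makes an angle of at least $\pi/4$ with the line $\mathbb Rc_a$. Then $22\le|10z-c_a|\le38$, and (13) follows from $|\ell_a|\le1$.

Each pair $(q_k,q'_k)$ or $(g_a,f_a)$ forms a two-bar arm with a prescribed endpoint $\zeta$. Keeping the elbow on a fixed side makes the pair a continuous function of $\zeta$, so the path closes.

During one quarter turn or one flip, $\zeta$ is constant or follows a circular arc of bounded length, with $|\zeta|\ge1$. Also, $|\zeta|$ has at most two monotone pieces. By the law of cosines, the angle between $\zeta$ and either bar has at most two monotone pieces as a function of $|\zeta|$. Each coordinate therefore travels a bounded distance in each move. There are at most $4\cdot2^m$ moves, so the total length is $O(n2^m)\le2^n$.

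*Not locked implies connected.* Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive error $C2^{-cn}$. The constants $C,c>0$ are absolute and may change in each of the finitely many steps below.

Take a path that violates the locking property, and extend it by turning $z$ alone through a further $2^{-n}$. Then $z$ takes every value in $\mathbb T$. Each row is $\approx$ a bounded constant, which we call its offset.

*Step 1: the right angle.* Write the offsets of (R) as $\alpha\pm\alpha'$, and put $X=3z-\alpha$ and $Z=4r-\alpha'$. From $|X\pm Z|\approx5$, we obtain
$$|X|^2+|Z|^2\approx25,\qquad\langle X,Z\rangle\approx0 .$$
Hence $3+|\alpha|\lesssim5$. So $X$ covers a circle that surrounds the origin, and $|X|\ge1/2$.

Choose an instant at which $\alpha'\in\mathbb RX$ and $\langle X,\alpha\rangle\ge0$. Then $\langle Z,\alpha'\rangle\approx0$, and
$$25=|X+\alpha|^2+|Z+\alpha'|^2\gtrsim25+|\alpha|^2+|\alpha'|^2 .$$
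Thus $\alpha,\alpha'\approx0$, and $\langle z,r\rangle\approx0$ at all times. By continuity, and after conjugating the path if necessary, $r\approx jz$ throughout.

*Step 2: both assignments are visited.* Let $c_a$ now denote the offset of (T). Then (13) holds approximately, so $20\lesssim|10z-c_a|\lesssim40$ for all $z\in\mathbb T$. This forces $|c_a|\approx30$.

Put $e=c_a/|c_a|$. When $z=e$, we get $|20e+\ell_a|\gtrsim21$. When $z=-e$, we get $|40e+\ell_a|\lesssim39$. Since $|\ell_a|\le1$, both imply $\ell_a\approx z$. The identity
$$\frac1m\sum_k|s_k^aw_k-z|^2=2-2\langle\ell_a,z\rangle$$
then gives $w\approx s^az$ at both instants.

*Step 3: the remaining offsets vanish.* Consider the two instants for $a=1$. The quantity $3w_k-4r$ takes approximately opposite values there, of modulus $\approx5$. Row (V) confines it approximately to a disc of radius 5 centered at the offset. By the parallelogram law, this offset is $\approx0$. The same argument applies to (C), with radius one. Therefore, at all times,
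$$\operatorname{Im}(w_k/z)\gtrsim0,\qquad\Big|\sum_{k\in C}w_k\Big|\lesssim1. \tag{14}$$

*Step 4: decoding.* Call $s$ compatible at time $t$ if $s_k\operatorname{Re}(w_k/z)\ge0$ for every $k$. Suppose that a compatible $s$ is constant on a clause. Each variable of that clause satisfies $s_k\operatorname{Re}(w_k/z)+\operatorname{Im}(w_k/z)\gtrsim1$. The clause sum then has modulus $\gtrsim3/\sqrt2$, contrary to (14).

The compatible assignments thus form a nonempty face of the cube, all of whose vertices are satisfying. By continuity, this face contains the faces at nearby times. Its connected component is therefore constant along the path. By Step 2, that component contains $s^1$ and $s^2$. ∎

Together, the three lemmas give the main lower bound.

**Theorem 1.** *Fix an integer $c\ge1$. For rational $R,L$ under Assumption 1, it is PSPACE-hard to distinguish*
$$D^\star\le1\qquad\text{from}\qquad D^\star\ge2^{n^c},$$
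*even among networks with $D_\ell=0$. In particular, it is PSPACE-hard to decide whether (1) is NNI, and to approximate $D^\star$ within a factor $2^{n^c}$.*

*Proof.* Apply Lemma 2 to the matrix of Lemma 3, with $\lambda=2^n$ and $\mu=2^{-5n^c}$. The matrices (7) are rational and computable in polynomial time. Multiply both by $2\mu^8$, which divides $N$ and $D^\star$ by the same number.

Disconnected assignments give $D^\star\le1$, and connected assignments give $D^\star\ge1/\mu$. The modal ratios are below one, so $D_\ell=0$ by (6). Fact 1 proves the first claim. For the decision problem take $D=2$, and for approximation use the first claim with $c+1$. ∎

**Corollary 1.** *Consider any sound family of certificates for the NNI property of (1) that have polynomial length and can be checked in polynomial time. Unless NP = PSPACE, it fails to certify some system with $D\ge2^{n^c}D^\star$ and $D>D^\star$.*

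*Proof.* Otherwise, take the instances of Theorem 1 for $c+1$, and set $D=2^{n^c}$. A certificate would exist exactly when the assignments are disconnected. This would put a PSPACE-complete problem in NP. ∎

The corollary covers rational solutions of Riccati inequalities, linear matrix inequalities and sum-of-squares programs of polynomial bit size.

**Remark 2.** Two machines already give an unconditional gap. The matrix $A=(2,\,-1)$ is $2^{10}$-locked, because a half turn of the crank changes $Ax$ by at least 2. Lemma 2 gives $D^\star\le2\mu^8$. Testing $N(\omega_*)$ on $(1,2)^\top$ gives $D_f\ge d(\mu^3)/5\ge\mu^6/25$. Thus $D_f$ can overestimate the required damping by an arbitrarily large factor.

The next result shows that the complexity class in Theorem 1 is the right one.

**Theorem 2.** *Under Assumption 1, $D^\star$ can be computed with additive error $2^{-k}$ in space polynomial in $k$ and the input length. The gap problem of Theorem 1 is therefore PSPACE-complete.*

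*Proof.* Let $\gamma=2^{-k-3}$. We have $\eta=h*\dot x$, where
$$h(s)=e^{-(L^{-1}R+jI)s}L^{-1}RY\qquad(s\ge0).$$
The eigenvalues of $R$, $L$ and their inverses are exponentially bounded in the input length. We can therefore compute a number $C\ge1$, of polynomial bit length, that bounds both $\int(1+s)|h|\,ds$ and $|h(0)|+\int|h'|\,ds$. In particular, $D^\star\le C$. Integration by parts gives
$$|h*\dot f|\le C\sup|f|, \tag{15}$$
and the same bound holds for the adjoint convolution.

Suppose that $0\le D<D^\star-6\gamma$, and choose a motion whose ratio in (8) exceeds $D+6\gamma$. We simplify it in three steps.

*Duration.* Cut the time axis into intervals of length $T=C/\gamma$, at a uniformly random offset. Two instants at distance $s$ are separated with probability at most $s/T$. The expected sum of $\Phi$ over the pieces thus differs from $\Phi$ by at most $\gamma\|\dot x\|^2$. Some piece has ratio above $D+5\gamma$, and we shift it to $[0,T]$.

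*Amplitude.* By (15), $|\Phi|\le C\sqrt{nT}\|\sigma\|$. Hence $\|\sigma\|\le M:=C\sqrt{nT}/\gamma$. Moreover,
$$\|\dot x-j\operatorname{diag}(x(0))\sigma\|\le\sqrt T\|\sigma\|^2 .$$
For $\|\sigma\|\le r:=\gamma/(C\sqrt T)$, the ratio is therefore within $2\gamma$ of a quantity that is invariant under scaling of $\sigma$. After scaling up if necessary, we have $r\le\|\sigma\|\le M$ and
$$-\Phi-D\|\sigma\|^2\ge\gamma r^2. \tag{16}$$

*Discretization.* Replace $\delta$ by its piecewise linear interpolant on a mesh of width $\tau$. This does not increase $\|\sigma\|$, and it changes $x$ by at most $2M\sqrt\tau$. By (15) and its adjoint version, $\Phi$ changes by at most $4CM^2\sqrt{T\tau}$. Choose $\tau$ exponentially small, take the initial angles in $[0,2\pi]$, and round the nodal values to polynomially many bits. The left side of (16) remains at least $\gamma r^2/2$.

A nondeterministic algorithm now guesses these nodes one at a time. It stores only the time, the current nodes, $\eta$ and the running integral. Equation (2) is contractive in the norm defined by $L$, so numerical errors accumulate additively. Euler steps of exponentially small size, with polynomially many bits, evaluate the left side of (16) within $\gamma r^2/8$. The algorithm accepts if the result exceeds $\gamma r^2/4$.

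Some guess is accepted if $D<D^\star-6\gamma$, and none is accepted if $D\ge D^\star$. By Fact 3, this test runs in deterministic polynomial space. The first rejected value among $0,\gamma,2\gamma,\dots$ is within $7\gamma$ of $D^\star$. ∎

The networks in Theorem 1 are strongly resistive. For inductive networks, the linearized model controls the global nonlinear property.

**Theorem 3.** *Under Assumption 1, suppose that every modal $X/R$ ratio is at least $\sqrt3$. Then*
$$D_\ell\le D^\star\le D_f\le2D_\ell .$$
*The constant in $D^\star\le2D_\ell$ cannot be reduced.*

*Proof.* For $\beta\ge\sqrt3$ and $\omega\ge1$, the function $\varphi_\beta$ is negative. It is also nondecreasing there, since its derivative has the sign of $\beta^2\omega^2-2\omega-1$. Hence $N(1)\preceq N(\omega)\preceq0$ for $\omega\ge1$.

The supremum defining $D_f$ can thus be restricted to $\omega=1-\nu$ with $\nu\ge0$. For these values,
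$$-N(1-\nu)\preceq-N(1-\nu)-N(1+\nu)\preceq2D_\ell I .$$
Lemma 1 supplies the other inequalities.

For sharpness, take one machine with $G=1$ and ratio $\beta>\sqrt3$. A long run at speed $\omega_*$ gives $D^\star\ge d(\beta)$ by (5). By (6), $D_\ell\le(1+\beta^2)/(4\beta)$. The quotient of these bounds tends to two as $\beta\to\infty$. ∎

Some constant loss is unavoidable even for equally loaded machines with fixed $X/R$ ratios, such as 10 and 20. The proof reduces (8) to a quadratic ratio over vectors whose entries have modulus zero or one. The real version of this ratio problem was studied, and shown to be APX-hard, by Bhaskara et al. (2012).

**Theorem 4.** *Fix rationals $\beta>\varepsilon\ge\sqrt3$. There is $\gamma>0$ such that it is NP-hard to distinguish $D^\star=d(\beta)$ from $D^\star\le d(\beta)-\gamma$. This holds among networks under Assumption 1 with $G=I$ and modal ratios in $\{\beta,\varepsilon\}$.*

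*Proof.* Take a formula from Fact 2. Add two slack variables for each clause, giving $m$ variables in total. Each variable receives three coordinates $z_k,w_k,q_k$. Put $z_0=\frac1m\sum_kz_k$, and represent a literal by $w_k$ or $z_0-w_k$.

Let $A$ have the rows
$$z_k-z_0,\qquad2w_k-z_k-q_k,\qquad l_1+l_2+l_3+w_a+w_b-3z_0 .$$
There is one row of the last type for each clause, where $l_1,l_2,l_3$ are its literals and $a,b$ are its slack variables. The occurrence bound gives $|A|=O(1)$. Use (7) with $W=I$, and let $Q$ project onto the row space of $A$.

Write $d=d(\beta)$ and $\nu_*=1/(2d)-1<0$. Call a nonzero vector *flat* if its entries have modulus zero or one. Constants below depend only on $\beta$ and $\varepsilon$. By (5) and $d(\varepsilon)<d$, there is $c>0$ such that
$$dI+N(1+\nu)\succeq c\Big(\frac{(\nu-\nu_*)^2}{1+(\nu-\nu_*)^2}I+Q\Big). \tag{17}$$
In particular, $D^\star\le d$.

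A satisfying assignment gives a flat vector $\zeta\in\ker A$, with $z_k=1$, $w_k\in\{0,1\}$ and $q_k=2w_k-1$. On a long interval, put $x_k=\zeta_ke^{j\nu_*t}$ wherever $\zeta_k\ne0$, and keep the other coordinates fixed. The ratio in (8) tends to $d$, so $D^\star=d$.

Conversely, suppose that $D^\star>d-\gamma$ with $\gamma$ small, and choose a motion whose ratio exceeds $d-\gamma$. Put $f=e^{-j\nu_*t}\dot x$, and solve $\dot g=f-g$ from rest. By (17),
$$\|\dot g\|^2+\|Qf\|^2<(\gamma/c)\|f\|^2 .$$
Partition time into intervals of length $2\pi/|\nu_*|$. The same inequality holds on one of them, say $\mathcal I$. Let $j\nu_*\zeta$ be the value of $g$ at its left endpoint. Then
$$\|f-j\nu_*\zeta\|_{L^2(\mathcal I)}=O(\sqrt\gamma)\,\|f\|_{L^2(\mathcal I)} .$$
It follows that $\zeta\ne0$ and $|Q\zeta|=O(\sqrt\gamma)|\zeta|$. Integration gives constants $c_k$ and errors $e_k$ such that
$$|x_k(t)-c_k-\zeta_ke^{j\nu_*t}|\le e_k\ \text{ on }\mathcal I,\qquad\sum_ke_k^2=O(\gamma)|\zeta|^2 .$$
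Since $\mathcal I$ is a full period, both $|c_k|+|\zeta_k|$ and $\big||c_k|-|\zeta_k|\big|$ are within $e_k$ of one. Thus $|\zeta_k|$ is within $e_k$ of zero or one. Rounding yields a flat vector $\zeta'=(z,w,q)$ with
$$|A\zeta'|^2\le\gamma'|\zeta'|^2,\qquad\gamma'=O(\gamma).$$

Let $K$ be the number of nonzero $z_k$. If $z_k=0$ and $(w_k,q_k)\ne0$, then $|2w_k-z_k-q_k|\ge1$. Hence $|\zeta'|^2\le3K+2\gamma'|\zeta'|^2$, and so $0<|\zeta'|^2\le4K$. The first group of rows gives $K-m|z_0|^2\le4\gamma'K$. Since $m|z_0|\le K$, we obtain $|z_0|\ge1-4\gamma'$.

Call a row bad if its modulus exceeds $\gamma'^{1/4}$. At most $3\sqrt{\gamma'}\,m$ rows are bad. If neither row of variable $k$ is bad, then $|z_k|=1$. In that case either $w_k=0$, or
$$2|w_k-z_k|^2=|2w_k-z_k|^2-1=O(\gamma'^{1/4}).$$
Thus $w_k=|w_k|z_0+O(\gamma'^{1/8})$.

Give variable $k$ the truth value $|w_k|$. Consider a clause whose row is not bad and whose five variables have no bad rows. Its row equals an integer multiple of $z_0$ up to $O(\gamma'^{1/8})$, so that integer is zero. The three literals and two slack variables then sum to three, and the clause is satisfied.

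By the occurrence bound, this covers all but a fraction $O(\sqrt{\gamma'})$ of the clauses. Choose $\gamma$ so that this fraction is below the constant $\theta$ of Fact 2. ∎

## 5. Conclusion and Future Work

Under Assumption 1, the accuracy attainable by tractable NNI conditions depends on the network. When all modal $X/R$ ratios are at least $\sqrt3$, the small-signal test is accurate within a factor of two, and some constant loss is unavoidable unless P = NP. For general RL networks, even the exponential gap problem is PSPACE-complete. Neither the swing model nor the linearization detects this difficulty.

These are worst-case results about a global property. Both reductions use ideal transformers. The networks of Theorem 1 also have exponentially spread parameters, and their energy-extracting motions involve very large speeds. It remains open whether hardness persists without transformers or under a tight speed limit, and whether an efficient algorithm can improve on the factor two for inductive networks.

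## References

Ahmadi, A.A., Majumdar, A., and Tedrake, R. (2013). Complexity of ten decision problems in continuous time dynamical systems. *American Control Conference*. arXiv:1210.7420.

Barabanov, N., Schiffer, J., Ortega, R., and Efimov, D. (2017). Conditions for almost global attractivity of a synchronous generator connected to an infinite bus. *IEEE Trans. Automatic Control*, 62(10), 4905–4916.

Bhaskara, A., Charikar, M., Manokaran, R., and Vijayaraghavan, A. (2012). On quadratic programming with a ratio objective. *ICALP*.

Caliskan, S.Y. and Tabuada, P. (2014). Compositional transient stability analysis of multimachine power networks. *IEEE Trans. Control of Network Systems*, 1(1), 4–14.

Cardinal, J., Demaine, E.D., Eppstein, D., Hearn, R.A., and Winslow, A. (2020). Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect. *Theoretical Computer Science*, 806. arXiv:1805.04055.

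Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 634–652.

Ghallab, A.G., Mabrok, M.A., and Petersen, I.R. (2025). Negative imaginary systems theory for nonlinear systems: A dissipativity approach. *IEEE Trans. Automatic Control*.

Hopcroft, J., Joseph, D., and Whitesides, S. (1984). Movement problems for 2-dimensional linkages. *SIAM Journal on Computing*, 13(3), 610–629.

Ishizaki, T., Nishino, T., and Chakrabortty, A. (2023). Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models. arXiv:2304.00987.

Jiang, X. (2026). Shifted dissipativity and rotor-angle feedback for orbital stability of power networks. arXiv:2604.25738.

Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026a). Negative imaginary and passivity properties of synchronous machine systems. arXiv:2605.04796.

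Khodabakhshloo, M., Ratnam, E.L., and Petersen, I.R. (2026b). State-feedback passivity control for synchronous machine systems. arXiv:2611.07276.

Monshizadeh, N., Monshizadeh, P., Ortega, R., and van der Schaft, A. (2019). Conditions on shifted passivity of port-Hamiltonian systems. *Systems & Control Letters*, 123, 55–61.

Natarajan, V. and Weiss, G. (2018). Almost global asymptotic stability of a grid-connected synchronous generator. *Mathematics of Control, Signals, and Systems*, 30. arXiv:1610.04858.

Papadimitriou, C.H. and Vishnoi, N.K. (2016). On the computational complexity of limit cycles in dynamical systems. *Innovations in Theoretical Computer Science*. arXiv:1511.07605.

Petersen, I.R. and Lanzon, A. (2010). Feedback control of negative-imaginary systems. *IEEE Control Systems Magazine*, 30(5), 54–72.

Savitch, W.J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2), 177–192.

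Willems, J.C. (1972). Dissipative dynamical systems part I: General theory. *Archive for Rational Mechanics and Analysis*, 45(5), 321–351.
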